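# On Self-Dual Cones and their Optimal Approximation by Polyhedral Self-Dual Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper cone is pure if each of its critical pairs is antipodal. Among polyhedral cones, purity is the same as self-duality. We show that every self-dual cone in dimension $n\ge 3$ lies within distance $\varepsilon$ of a polyhedral self-dual cone with at most $C\varepsilon^{-(n-2)/2}$ faces, where $C$ depends only on $n$. This order is the best possible, even if one counts only extreme rays and gives up self-duality. We also show that, for each individual self-dual cone, requiring the approximant to be self-dual multiplies the least possible number of flags by at most $C(\log(1/\varepsilon))^{2n}$. The construction uses the canonical barrier of Cheng and Yau.

*Keywords:* Convex cone, pure cone, self-dual cone, constant width, polyhedral approximation, canonical barrier.

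*2020 Mathematics Subject Classification:* 52A20, 52A27, 52A55, 52B05.

## 1. Introduction

Let $E$ be a Euclidean space of dimension $n\ge3$ with unit sphere $S_E$. A closed convex cone $K\subseteq E$ is *proper* if it is pointed and solid. Its dual cone is denoted by $K^*$. One says that $K$ is *subdual* if $K\subseteq K^*$ and *self-dual* if $K=K^*$.

Seeger and Torki [14] call a proper cone *pure* if its maximum angle is its only critical angle. They show that pure cones are the conic counterparts of bodies of constant width, and that the self-dual cones are the pure cones with maximum angle $\pi/2$. A Euclidean body of constant width is never a polytope in dimension two or more. A pure cone can be polyhedral, but only for one value of the angle. We recall this known fact, cf. Han and Wu [9], with a short proof.

**Proposition 1.1.** *A polyhedral proper cone is pure if and only if it is self-dual.*

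*Proof.* Let $K$ be polyhedral and pure, with maximum angle $\theta$. Take distinct unit vectors $u,u'$ in a facet with inward unit normal $\nu$. By the resolvant property [14, Theorem 1.10], the unit vector $v=(\cos\theta)u+(\sin\theta)\nu$ belongs to $K$. Hence
$$\cos\theta\le\langle v,u'\rangle=\langle u,u'\rangle\cos\theta ,$$
which gives $\theta\ge\pi/2$. The same argument applies to $K^*$, which is pure with maximum angle $\pi-\theta$ by [14, Theorem 1.8]. So $\theta=\pi/2$. Both implications now follow from [14, Corollary 1.9]. □

Self-dual cones are thus the only candidates for approximation by polyhedral pure cones. We ask how complicated the approximants must be. For nonzero closed convex cones, put
$$\operatorname{ex}(Q,K):=\max_{z\in Q\cap S_E}\operatorname{dist}(z,K),\qquad \mathfrak d(K,Q):=\max\{\operatorname{ex}(Q,K),\operatorname{ex}(K,Q)\}.$$
A *flag* of a polyhedral proper cone $Q$ is a chain of faces $G_1\subset\dots\subset G_{n-1}$ with $\dim G_i=i$. The number $\operatorname{fl}(Q)$ of flags bounds the number of faces of each dimension.

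**Definition 1.2.** Let $K$ be self-dual. We denote by $\Phi(K,\varepsilon)$ the least value of $\operatorname{fl}(Q)$ over the polyhedral proper cones $Q$ with $\mathfrak d(K,Q)\le\varepsilon$. We denote by $\Phi_{\rm sd}(K,\varepsilon)$ the least value when $Q$ must also be self-dual.

Without the duality constraint, the subject is well developed. Dudley [6] and Bronshtein and Ivanov [3] approximate a convex body of unit diameter in $\mathbb R^{n-1}$ with $O(\varepsilon^{-(n-2)/2})$ facets and vertices, respectively. The same bound for the faces of all dimensions at once was obtained much later by Arya, Arya, da Fonseca and Mount [1]. Vernicos and Walsh [15] relate the number of flags of approximating polytopes to volume growth in Hilbert geometry. None of these constructions preserves self-duality.

With the constraint, the approximation results that we know of are qualitative. On the two-dimensional sphere, Lassak [12] approximates bodies of constant width less than $\pi/2$ by Reuleaux polygons. Han [8] approximates those of width $\pi/2$ by polygons of the same constant width, which is the case $n=3$ of the density question for self-dual cones.

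### 1.1. Scope of this work

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. The first theorem gives the worst-case order of $\Phi_{\rm sd}$ in every dimension. No regularity is assumed.

**Theorem 1.3.** *For every self-dual cone $K\subseteq E$ and every $0<\varepsilon\le1$,*
$$\Phi_{\rm sd}(K,\varepsilon)\le C\,\varepsilon^{-(n-2)/2}.$$
*If $K$ is a self-dual revolution cone, then every polyhedral proper cone within distance $\varepsilon$ of $K$ has at least $c\,\varepsilon^{-(n-2)/2}$ extreme rays.*

In spherical terms, every body of constant width $\pi/2$ in $S^d$ is within $\varepsilon$ of a polytope of constant width $\pi/2$ with $O(\varepsilon^{-(d-1)/2})$ faces.

Many cones can be approximated faster than this. The second theorem says that self-duality costs little for those cones too.

**Theorem 1.4.** *For every self-dual cone $K\subseteq E$ and every $0<\varepsilon\le1/2$,*
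$$\Phi(K,\varepsilon)\le\Phi_{\rm sd}(K,\varepsilon)\le C\,(\log(1/\varepsilon))^{2n}\,\Phi(K,\varepsilon).$$

As an application, Example 7.3 finds the exact approximation exponent of the Löwner cone of positive semidefinite matrices.

Density alone is elementary, as Section 2 shows. The difficulty is in the counting. Completing a polyhedral cone to a self-dual one requires repeated dualization, and each dualization can raise the number of extreme rays to a power. We construct a starting cone for which each dualization costs only a constant factor.

Its generators are placed at varying depths relative to the boundary of $K$. The idea of varying the depths comes from the layered construction of [1]. Here the depths must also be compatible with duality. We achieve this by taking the depth to be an odd function of the canonical barrier, which changes sign under duality.

## 2. On polyhedral completions

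Since $\operatorname{dist}(z,K)=\max\{-\langle z,y\rangle: y\in K^*,\ \|y\|\le1\}$, one has
$$\operatorname{ex}(Q,K)=\operatorname{ex}(K^*,Q^*).\tag{1}$$
In particular, $\mathfrak d(K,Q)=\operatorname{ex}(Q,K)$ when both cones are self-dual.

Fix an orthonormal basis of $E$ and let $W_1,\dots,W_{2^n}$ be its closed orthants. Given a polyhedral subdual cone $P$, define
$$Q_0:=P,\qquad Q_k:=Q_{k-1}+(Q_{k-1}^*\cap W_k)\quad(1\le k\le 2^n).\tag{2}$$

**Lemma 2.1.** *Each $Q_k$ is polyhedral and satisfies $P\subseteq Q_k\subseteq Q_k^*\subseteq P^*$. The last cone $Q:=Q_{2^n}$ is self-dual.*

*Proof.* Two vectors of the same orthant have a nonnegative inner product. So do a vector of $Q_{k-1}$ and a vector of $Q_{k-1}^*$. By induction, $Q_k$ is polyhedral and subdual. For every $k$,
$$Q^*\cap W_k\subseteq Q_{k-1}^*\cap W_k\subseteq Q_k\subseteq Q.$$
The orthants cover $E$, so $Q^*\subseteq Q$. □

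We claim no priority for this lemma. Self-dual completions are studied by Barker and Foran [2], and related polytopal constructions by Jensen [11]. Completion in finitely many steps goes back to Bückner [4] for bodies of constant width.

If $P\subseteq K=K^*$ is close to $K$, then so is $P^*$ by (1), and hence so is $Q$. Limits of self-dual cones are self-dual, again by (1). Together with Proposition 1.1, this gives the following characterization.

**Corollary 2.2.** *A proper cone is self-dual if and only if it is a limit of polyhedral pure cones.*

From now on, $K$ is a fixed self-dual cone and $\rho:=(n+1)^{-1/2}$. We fix a unit vector $e$ such that
$$s(z):=\langle e,z\rangle\ge\rho\|z\|\qquad\text{for all } z\in K.\tag{3}$$
To find one, let $q$ be the point of least norm in $\operatorname{conv}(K\cap S_E)$. It is a convex combination of $n+1$ unit vectors with nonnegative inner products, so $\|q\|\ge\rho$. Also $\langle q,z\rangle\ge\|q\|^2$ on $K\cap S_E$. Thus $e=q/\|q\|$ works. By (3), the closed ball with center $e$ and radius $\rho$ lies in $K^*=K$.

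## 3. The canonical barrier of a self-dual cone

We use the following result. Existence is due to Cheng and Yau [5]. For the full statement see Fox [7, Theorems 1.3 and 1.4]. The last inequality was found independently by Hildebrand [10].

**Theorem 3.1.** *On the interior of a proper cone there is a unique smooth convex function $F$ that tends to $+\infty$ at the boundary, solves*
$$\det F''=\exp(2F),$$
*and makes $\|h\|_x:=\langle F''(x)h,h\rangle^{1/2}$ a complete Riemannian metric. For each linear automorphism $A$ of the cone, $F(Ax)=F(x)-\log|\det A|$. In particular, $F(tx)=F(x)-n\log t$ for $t>0$. Moreover, $F$ is self-concordant, that is, $|F'''(x)[h,h,h]|\le2\|h\|_x^3$.*

Let $F$ be this function for $K$. Write $d_F$ for the Riemannian distance and put $x^*:=-\nabla F(x)$. We need these standard properties of logarithmically homogeneous self-concordant barriers [13, Chapter 2]:

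- If $\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and $\|\cdot\|_{x+h}\le(1-\|h\|_x)^{-1}\|\cdot\|_x$.
- The map $x\mapsto x^*$ is a diffeomorphism of $\operatorname{int}K$ onto $\operatorname{int}K^*$, with $\langle x,x^*\rangle=n$ and $(tx)^*=t^{-1}x^*$.
- The function $G(y):=n+\sup_x\{-\langle x,y\rangle-F(x)\}$ tends to $+\infty$ at the boundary of $K^*$. It satisfies $G(x^*)=-F(x)$, $\nabla G(x^*)=-x$ and $G''(x^*)=F''(x)^{-1}$.

The last item shows that $\det G''=\exp(2G)$ and that $x\mapsto x^*$ is an isometry between the two Hessian metrics. Since $K^*=K$, uniqueness gives $G=F$. Therefore
$$x^{**}=x,\qquad F(x^*)=-F(x),\qquad d_F(x^*,y^*)=d_F(x,y),\tag{4}$$
and $\|\cdot\|_{x^*}$ is the dual norm of $\|\cdot\|_x$.

A subset of $\operatorname{int}K$ is *separated* if its points are at mutual $d_F$-distance at least $1$. Put
$$D(x):=\{x+h:\|h\|_x\le1/3\}.$$

**Lemma 3.2.** *Let $x,y\in\operatorname{int}K$ and $z\in K$. Then:*

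(a) $\langle x,y\rangle\ge n\exp\big(-(F(x)+F(y))/n\big)$.

(b) $\|z\|_x\le\langle z,x^*\rangle$.

(c) *If $d_F(x,y)\le1$, then $\langle z,y\rangle\le3\langle z,x\rangle$ and $|F(x)-F(y)|\le n$.*

(d) *$D(x)$ has volume $c\exp(-F(x))$, and its points are at $d_F$-distance less than $1/2$ from $x$. In particular, these ellipsoids are disjoint when $x$ ranges over a separated set.*

(e) *The set $\{z\in K:\langle z,y\rangle\le T\}$ has volume at most $CT^n\exp F(y)$.*

*Proof.* Convexity at $y^*$ gives
$$F(x)-n\log t=F(tx)\ge-F(y)+n-t\langle x,y\rangle .$$
Taking $t=n/\langle x,y\rangle$ yields (a).

The functional $\langle z,\cdot\rangle$ is nonnegative at $x\pm h$ whenever $\|h\|_x\le1$. Hence
$$|\langle z,h\rangle|\le\langle z,x\rangle\|h\|_x\qquad\text{for all }h\in E.$$
Applied at $x^*$, this gives (b). It also shows that $\log\langle z,\cdot\rangle$ is $1$-Lipschitz for $d_F$ when $z\ne0$. With $z=x^*$, it shows that $F$ is $n$-Lipschitz. This proves (c).

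The volume in (d) comes from the equation for $F$. A segment from $x$ to a point of $D(x)$ has length at most $\log(3/2)<1/2$.

Finally, by (b), the set in (e) lies in the ellipsoid $\|z\|_{y^*}\le T$. Its volume is $CT^n\exp(-F(y^*))=CT^n\exp F(y)$. □

## 4. On graded subdual cones

Fix parameters
$$0\le\beta\le\frac1{1000\,n},\qquad 0<\delta\le\frac1{1000\,n},$$
and put $\omega(t):=\delta\exp(-\beta|t|)$. Consider the set
$$\Gamma:=\{x\in\operatorname{int}K:\ s(x)=s(x^*),\ \ s(x)^{-2}=\omega(F(x))\}.$$
By (4), it is invariant under $x\mapsto x^*$. For $x\in\Gamma$, define
$$w(x):=\omega(F(x)),\qquad \eta(x):=\int_0^{F(x)}\omega(t)\,dt,\qquad p(x):=\frac{x}{s(x)}+\big(\exp\eta(x)-1\big)e .$$
The vector $p(x)$ is $x/s(x)$ displaced along $e$. Since $\eta(x^*)=-\eta(x)$, the displacements at $x$ and $x^*$ have opposite directions.

**Lemma 4.1.** (a) *If $s(x)=s(x^*)$, then $|F(x)|\le n\log s(x)+C$.*

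(b) *For each unit vector $v\perp e$, there are $x\in\Gamma$ and $r>0$ with $x/s(x)=e+rv$.*

(c) *Every separated subset of $\Gamma$ has at most $C\delta^{-(n-2)/2}$ points.*

*Proof.* (a) Let $a\in\operatorname{int}K$ with $s(a)=1$. By (3) and Lemma 3.2 (c), the ellipsoid $D(a)$ lies in the ball of radius $3/\rho$ about the origin. Comparing volumes gives $F(a)\ge-C$. By homogeneity, $F(x)\ge-n\log s(x)-C$. The same inequality for $x^*$ gives the upper bound.

(b) Let $a=e+rv\in\operatorname{int}K$, $\sigma=s(a^*)^{1/2}$ and $x=\sigma a$. Then $s(x)=s(x^*)=\sigma$. We need $\sigma^2\omega(F(x))=1$.

At $r=0$ we have $\sigma^2=n$, so this quantity is less than $1$. As $a$ approaches the boundary, $F(a)\to\infty$. By (a), $F(a)\le2n\log\sigma+C$, so $\sigma\to\infty$. Hence
$$\sigma^2\omega(F(x))\ge c\,\delta\,\sigma^{2-\beta n}\to\infty .$$
The intermediate value theorem applies.

(c) By (4), it suffices to count the points with $F(x)\le0$. Fix an integer $m\ge0$ and consider those with $-m-1<F(x)\le-m$. They satisfy $\sigma_m\le s(x)\le2\sigma_m$, where $\sigma_m:=\delta^{-1/2}\exp(\beta m/2)$.

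Let $z\in D(x)$. Then $s(z)\le6\sigma_m$. If $z-te\in K$, then $t\,s(x^*)\le\langle z,x^*\rangle\le3n$. Thus $D(x)$ lies in
$$U_m:=\{z\in K:\ s(z)\le6\sigma_m,\ \ z-(4n/\sigma_m)e\notin K\}.$$
This set lies in a ball of radius $6\sigma_m/\rho$. Each line parallel to $e$ meets it in a set of length at most $4n/\sigma_m$. So $\operatorname{vol}U_m\le C\sigma_m^{n-2}$.

The ellipsoids $D(x)$ are disjoint and have volume at least $c\exp m$. Their number is therefore at most
$$C\sigma_m^{n-2}\exp(-m)\le C\delta^{-(n-2)/2}\exp(-m/2).$$
Summing over $m$ completes the proof. □

Put $H:=\sup_\Gamma|\eta|$. By the definition of $\omega$ and Lemma 4.1 (a),
$$H\le\delta/\beta\quad\text{if }\beta>0,\qquad H\le C\delta\log(1/\delta)\quad\text{if }\beta=0.\tag{5}$$
In the rest of this section and in the next one, we assume that $H\le1$.

For $x,y\in\Gamma$, we use the abbreviations
$$\Delta:=|F(x)+F(y)|,\qquad g:=\sqrt{w(x)w(y)},\qquad \bar w:=\max\{w(x),w(y)\},$$
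$$\zeta:=\eta(x)+\eta(y)=\int_{-F(y)}^{F(x)}\omega(t)\,dt .$$
The function $\log\omega$ is $\beta$-Lipschitz, so $\omega\le g\exp(\beta\Delta/2)$ on the interval of integration. Consequently,
$$\bar w\le g\exp(\beta\Delta/2),\qquad|\zeta|\le g\,\Delta\exp(\beta\Delta/2).\tag{6}$$

**Lemma 4.2.** *For all $x,y\in\Gamma$,*
$$\langle p(x),p(y)\rangle=g\langle x,y\rangle+\exp\zeta-1\ \ge\ \tfrac14\,g\langle x,y\rangle+\max\{\zeta,0\}.\tag{7}$$

*Proof.* The vectors $p(x)$ and $x/s(x)$ have the same component orthogonal to $e$. Their components along $e$ are $\exp\eta(x)$ and $1$. This gives the equality.

Since $\exp\zeta-1\ge\zeta$, only the case $\zeta<0$ needs attention. In that case $F(x)+F(y)=-\Delta$. We use (6), the inequality $t\le\exp(t-1)$ at $t=\Delta/(2n)$, and Lemma 3.2 (a):
$$|\zeta|\le g\,\Delta\exp\frac{\Delta}{2n}\le\frac{2}{\exp 1}\,g\,n\exp\frac\Delta n\le\frac34\,g\langle x,y\rangle .\qquad\square$$

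Choose a maximal separated subset $N$ of $\Gamma$. It is finite, and every point of $\Gamma$ is within $d_F$-distance $1$ of it. By Lemma 4.2, the polyhedral cone
$$P:=\operatorname{cone}\{p(x):x\in N\}$$
is subdual. We next show that $P^*$ is only slightly larger than $P$.

By Lemma 4.1 (b), every vector that is not a multiple of $e$ has a positive multiple of the form
$$z=p(x)+\xi e,\qquad x\in\Gamma,\quad \xi\in\mathbb R.\tag{8}$$

**Lemma 4.3.** *If $z\in P^*$ has the form (8), then*
$$\xi\ge-60n\,w(x),\qquad s(z)\ge\tfrac16,\qquad \operatorname{dist}(z,K)\le H+60n\delta .$$

*Proof.* Choose $y\in N$ with $d_F(y,x^*)\le1$. Lemma 3.2 (c) gives $\langle x,y\rangle\le3n$, $g\le3w(x)$ and $\Delta\le n$. By (6), $|\zeta|\le5n\,w(x)\le1$. Hence $\exp\zeta-1\le2|\zeta|$, and the equality in (7) gives
$$\langle p(x),p(y)\rangle\le19n\,w(x).$$
It follows that
$$0\le\langle z,p(y)\rangle\le19n\,w(x)+\xi\exp\eta(y).$$
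Since $\exp\eta\ge1/3$ on $\Gamma$, the first assertion follows. Next, $s(z)=\exp\eta(x)+\xi\ge1/3-60n\delta\ge1/6$. Finally, $z=x/s(x)+te$ with $t\ge-H-60n\delta$, and both $x$ and $e$ belong to $K$. □

The vector $-e$ is not in $P^*$, so $s>0$ on $P^*\setminus\{0\}$. Therefore $P^*$ is pointed, $P$ is solid, and every closed convex cone between $P$ and $P^*$ is proper. Lemma 4.3 also gives
$$\operatorname{ex}(P^*,K)\le6(H+60n\delta).\tag{9}$$

## 5. On the locality of duality

The next proposition is the main step. It says that orthogonality between rays of $P^*$ is governed by a graph of bounded degree, whatever the shape of $K$.

**Proposition 5.1.** *There are a symmetric relation $\sim$ on $N$ and a map $\ell$ from the rays of $P^*$ to $N$ such that:*

(a) *each point of $N$ is related to at most $\kappa$ points, where $\kappa$ depends only on $n$;*

(b) *if $z,z'\in P^*\setminus\{0\}$ and $\langle z,z'\rangle\le0$, then $\ell(z)\sim\ell(z')$;*

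(c) *$\ell$ is injective on the extreme rays of $P$.*

*Proof.* Put $M:=22000\,n$ and declare that $x\sim y$ if
$$\langle x,y\rangle\le M\qquad\text{and}\qquad F(x)+F(y)\le M .$$
Fix $y\in N$. The ellipsoids $D(x)$ with $x\sim y$ are disjoint, have volume at least $c\exp F(y)$, and lie in $\{z\in K:\langle z,y\rangle\le3M\}$. Lemma 3.2 (e) gives (a).

For each ray of $P^*$ other than $\mathbb R_+e$, fix a representation (8). Let its label $\ell$ be a point of $N$ within $d_F$-distance $1$ of $x$. For an extreme ray of $P$, choose $x\in N$ and $\xi=0$, and take $x$ itself as the label. This gives (c). The label of $\mathbb R_+e$ is arbitrary. That ray does not occur in (b), since $s>0$ on $P^*\setminus\{0\}$.

To prove (b), let $z=p(x)+\xi e$ and $z'=p(y)+\xi'e$ be the chosen representations. Lower $\xi$ and $\xi'$ to $-60n\,w(x)$ and $-60n\,w(y)$, as Lemma 4.3 allows. The components along $e$ remain positive, so the inner product does not increase. Expanding it and using $\exp\eta\le3$, we obtain
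$$\langle p(x),p(y)\rangle\le360n\,\bar w .$$
By (6) and (7),
$$\langle x,y\rangle\le1440n\exp(\beta\Delta/2),\qquad\zeta\le360n\,\bar w.\tag{10}$$

We claim that $\Delta\le1000n$. Suppose first that $F(x)+F(y)\le0$. Lemma 3.2 (a) and the first inequality in (10) give
$$\exp(\Delta/n)\le1440\exp(\Delta/(2n)),$$
so $\Delta\le15n$.

Suppose now that $F(x)+F(y)>0$. Integrate $\omega$ starting from the endpoint at which it equals $\bar w$. This gives
$$\zeta\ge\bar w\int_0^\Delta\exp(-\beta t)\,dt .$$
If $\Delta>1000n$, the integral is at least $1000n(1-\exp(-1))>360n$. This contradicts the second inequality in (10), and the claim is proved.

It follows that $\langle x,y\rangle\le2400n$. By Lemma 3.2 (c), replacing $x$ and $y$ by the labels multiplies their inner product by at most $9$. It increases $F(x)+F(y)$ by at most $2n$. Hence $\ell(z)\sim\ell(z')$. □

**Proposition 5.2.** *There is a polyhedral self-dual cone $Q$ such that*
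$$\mathfrak d(K,Q)\le6(H+60n\delta)\qquad\text{and}\qquad\operatorname{fl}(Q)\le C\,|N| .$$

*Proof.* Apply (2) to $P$ and let $Q$ be the last cone. The distance estimate follows from $Q\subseteq P^*$, (1) and (9).

Let $R$ be any polyhedral cone with $P\subseteq R\subseteq P^*$. Then $R^*$ also lies between $P$ and $P^*$. Define the *load* of $R$ as the largest number of its extreme rays that share a label. Suppose that $R$ has load at most $k$.

*Flags and duals.* The facets of $R$ correspond, through their inward normals, to the extreme rays of $R^*$. Fix $x\in N$ and consider the facets whose normal has label $x$. By Proposition 5.1, all their extreme rays belong to one set of at most $\kappa k$ rays. A face is determined by its extreme rays. Hence $R^*$ has load at most $k':=2^{\kappa k}$, and
$$\operatorname{fl}(R)\le2^{(n-1)\kappa k}\,|N|.\tag{11}$$

*Intersection with an orthant $W$.* Each extreme ray of $R^*\cap W$ has the form $G\cap G'$, where $G$ is a face of $R^*$ and $G'$ is one of the $2^n$ faces of $W$. We count the rays with a given label $x$.

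Either $G=R^*$, or $G$ lies in a facet of $R^*$. In the second case, the normal of that facet is an extreme ray of $R$ whose label is related to $x$. There are at most $\kappa k$ such facets. Each has at most $\kappa k'$ extreme rays, and so at most $2^{\kappa k'}$ faces.

Every extreme ray of $R+(R^*\cap W)$ is an extreme ray of one of the two summands. This cone therefore has load at most
$$k+2^n\big(1+\kappa k\,2^{\kappa k'}\big).$$

The cone $P$ has load $1$, and (2) has $2^n$ steps. So the load of $Q$ is bounded in terms of $n$ alone, and (11) completes the proof. □

## 6. The optimal order of approximation

*Proof of Theorem 1.3.* Take $\beta=1/(1000n)$ and $\delta=\varepsilon/(7000n)$. By (5), $H\le1000n\delta\le1$ and $6(H+60n\delta)\le\varepsilon$. The upper bound follows from Proposition 5.2 and Lemma 4.1 (c).

For the lower bound, let $K=\{te+v: v\perp e,\ \|v\|\le t\}$, and let $R$ be a polyhedral proper cone with $\mathfrak d(K,R)\le\varepsilon$. We may assume that $\varepsilon\le1/10$. Unit vectors of $R$ then satisfy $s\ge1/2$. So the extreme rays of $R$ have generators $e+r_i$ of norm at most $2$, with $r_i\perp e$.

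Let $v\perp e$ be a unit vector. Since $e-v\in K^*$, we have $1-\langle r_i,v\rangle\ge-3\varepsilon$. As $v$ is arbitrary, $\|r_i\|\le1+3\varepsilon$.

On the other hand, some $z\in R$ is within $2\varepsilon$ of $e+v$. It satisfies $\langle z,e-v\rangle\le3\varepsilon\le6\varepsilon\,s(z)$. Hence $1-\langle r_i,v\rangle\le6\varepsilon$ for some $i$, and then $\|r_i-v\|^2\le20\varepsilon$.

Thus the balls of radius $\sqrt{20\varepsilon}$ centered at the $r_i$ cover the unit sphere of $e^\perp$. That sphere has dimension $n-2$, so at least $c\,\varepsilon^{-(n-2)/2}$ balls are needed. □

## 7. On the price of self-duality

In this section $L:=\log(1/\varepsilon)$, and "small" means smaller than a constant depending only on $n$. Put
$$K[\delta]:=\{a\in K:\ s(a)\le1,\ \ a-\delta e\in K\}.$$
The next lemma bounds separated sets in terms of an arbitrary polyhedral approximant. Working one flag at a time is in the spirit of [15].

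**Lemma 7.1.** *Let $\varepsilon$ be small and $0<\delta\le\varepsilon$. Every separated subset of $K[\delta]$ has at most $C(\varepsilon L/\delta)^n\,\Phi(K,\varepsilon)$ points.*

*Proof.* Let $R$ attain $\Phi(K,\varepsilon)$. By (1), the unit vectors of both $R$ and $R^*$ are within $\varepsilon$ of $K$. They therefore satisfy $s\ge\rho/2$. If $a\in K[\delta]$ and $y\in R^*\cap S_E$, then $\langle a,y\rangle\ge-\varepsilon/\rho$. Hence
$$a+2\varepsilon\rho^{-2}e\in R .$$

Barycentric subdivision expresses $R$ as a union of $\operatorname{fl}(R)$ simplicial cones. Fix one of them, with unit generators $r_1,\dots,r_n$. Consider the points $a\in K[\delta]$ of the form
$$a+2\varepsilon\rho^{-2}e=\sum_i\lambda_ir_i,\qquad\lambda_i\ge0 .$$
Applying $s$ shows that $\lambda_i\le C$. Since $a-\delta e\in K$, we have $s(a^*)\le n/\delta$, and so $\|a^*\|\le C/\delta$.

The vector $r_i+(\varepsilon/\rho)e$ belongs to $K$. By Lemma 3.2 (b),
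$$\|r_i\|_a\le\langle r_i,a^*\rangle+2(\varepsilon/\rho)\,s(a^*).$$
Moreover, $\sum_i\lambda_i\langle r_i,a^*\rangle=n+2\varepsilon\rho^{-2}s(a^*)$. These estimates give
$$\sum_i(\lambda_i+\varepsilon)\|r_i\|_a\le C_1\,\varepsilon/\delta ,\tag{12}$$
where $C_1\ge1$ depends only on $n$.

Put $\gamma:=\delta/(3C_1\varepsilon)$. Divide the range of each $\lambda_i$ into at most $CL/\gamma$ intervals on which $\lambda_i+\varepsilon$ varies by a factor of at most $1+\gamma$. Suppose that the coefficients of $a$ and $a'$ lie in the same intervals. Then $|\lambda_i-\lambda_i'|\le\gamma(\lambda_i+\varepsilon)$, and (12) gives $a'\in D(a)$.

So each choice of a simplicial cone and of $n$ intervals accounts for at most one point of a separated set. □

*Proof of Theorem 1.4.* The first inequality is clear. For the second, Theorem 1.3 allows us to assume that $\varepsilon$ is small.

Take $\beta=0$ and $\delta=c\,\varepsilon/L$. By (5), we can choose $c$ so that $H\le1$ and $6(H+60n\delta)\le\varepsilon$. Proposition 5.2 gives
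$$\Phi_{\rm sd}(K,\varepsilon)\le C|N|.\tag{13}$$
For $x\in N$, the point $a=\delta^{1/2}x$ satisfies $s(a)=1$ and $\|e\|_a\le s(a^*)=1/\delta$. Hence $a-\delta e\in K$. Dilations are isometries for $d_F$, so $\delta^{1/2}N$ is a separated subset of $K[\delta]$. Lemma 7.1 gives $|N|\le CL^{2n}\,\Phi(K,\varepsilon)$. □

The same argument compares both complexities with the volume function
$$V_K(\delta):=\int_{K[\delta]}\exp F(x)\,dx .$$

**Proposition 7.2.** *For every self-dual cone $K$ and every small $\varepsilon$,*
$$c\,L^{-n}\,V_K(\varepsilon)\le\Phi(K,\varepsilon)\le\Phi_{\rm sd}(K,\varepsilon)\le C\,V_K(c\,\varepsilon/L).$$

*Proof.* By Lemma 3.2 (c) and (e), the integral of $\exp F$ over a $d_F$-ball of radius $1$ is at most $C$. A maximal separated subset of $K[\varepsilon]$ therefore has at least $cV_K(\varepsilon)$ points. Lemma 7.1 with $\delta=\varepsilon$ gives the first inequality.

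For the last one, take $N$ and $\delta$ as in (13). The ellipsoids $D(\delta^{1/2}x/3)$, $x\in N$, are disjoint and lie in $K[\delta/9]$. The integral of $\exp F$ over each of them is at least $c$. Hence $|N|\le CV_K(\delta/9)$. □

**Example 7.3.** Let $K=\mathrm{SDP}_d$ be the Löwner cone of real positive semidefinite matrices of order $d\ge2$. Then
$$\lim_{\varepsilon\to0}\frac{\log\Phi_{\rm sd}(\mathrm{SDP}_d,\varepsilon)}{\log(1/\varepsilon)}=\frac12\Big\lfloor\frac{d^2}4\Big\rfloor=:q .$$

To see this, take $e=I/\sqrt d$, which satisfies (3). The transformation rule in Theorem 3.1 gives $\exp F(X)=c(\det X)^{-(d+1)/2}$. In terms of the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, Weyl's integration formula yields
$$V_K(\delta)=c\int\prod_{i<j}\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\ \prod_i\frac{d\lambda_i}{\lambda_i},$$
where the integral is over $\lambda_d\ge\delta/\sqrt d$ and $\sum_i\lambda_i\le\sqrt d$.

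The first product is at most $\prod_i\lambda_i^{(d+1-2i)/2}\le C\delta^{-q}$. For small $\delta$, it is at least $c\,\delta^{-q}$ on the box
$$\lambda_i\in4^{-i}[1,2]\quad(i\le d/2),\qquad\lambda_i\in\delta\,4^{d-i}[1,2]\quad(i>d/2).$$
Thus $c\,\delta^{-q}\le V_K(\delta)\le C\delta^{-q}(\log(1/\delta))^d$, and Proposition 7.2 gives the limit.

For $d=3$, the exponent is $1$, whereas the worst-case exponent in the same dimension $n=6$ is $2$. □

## 8. By way of conclusion

The polyhedral pure cones are dense in the self-dual cones and approximate no other proper cone. Imposing exact self-duality on the approximant does not change the worst-case order $\varepsilon^{-(n-2)/2}$. For each particular self-dual cone, it changes the least number of flags by at most a polylogarithmic factor.

Two questions remain open. First, our constants are extremely large, because the load is estimated crudely at each of the $2^n$ steps of (2). Their true growth in $n$ is not addressed here. Second, we do not know whether the logarithmic factor in Theorem 1.4 can be removed.

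## References

[1] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount: *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms 18 (2022), art. 35.

[2] G. P. Barker, J. Foran: *Self-dual cones in Euclidean spaces*, Linear Algebra Appl. 13 (1976) 147–155.

[3] E. M. Bronshtein, L. D. Ivanov: *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975) 852–853.

[4] H. Bückner: *Über Flächen von fester Breite*, Jahresber. Deutsch. Math.-Verein. 46 (1936) 96–139.

[5] S. Y. Cheng, S. T. Yau: *The real Monge–Ampère equation and affine flat structures*, in: Proc. 1980 Beijing Symposium on Differential Geometry and Differential Equations, Science Press, Beijing (1982) 339–370.

[6] R. M. Dudley: *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974) 227–236.

[7] D. J. F. Fox: *A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone*, Ann. Mat. Pura Appl. 194 (2015) 1–42; arXiv:1206.3176.

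[8] H. Han: *Approximation of spherical convex bodies of constant width π/2*, preprint (2024).

[9] H. Han, D. Wu: *Constant diameter and constant width of spherical convex bodies*, Aequationes Math. 95 (2021) 167–174.

[10] R. Hildebrand: *Canonical barriers on convex cones*, Math. Oper. Res. 39 (2014) 841–850.

[11] A. Jensen: *Self-polar polytopes*, in: Polytopes and Discrete Geometry, Contemp. Math. 764, Amer. Math. Soc., Providence (2021).

[12] M. Lassak: *Approximation of spherical bodies of constant width and reduced bodies*, J. Convex Analysis 29 (2022).

[13] Y. Nesterov, A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[14] A. Seeger, M. Torki: *On convex cones for which criticality coincides with antipodality*, J. Convex Analysis 33 (2026) 1061–1076.

[15] C. Vernicos, C. Walsh: *Flag-approximability of convex bodies and volume growth of Hilbert geometries*, Ann. Sci. Éc. Norm. Supér. 54 (2021) 1297–1314.
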